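# Unsupervised Domain Adaptation with Arbitrarily Many Unobservable Source Subpopulations: Identification Thresholds and Minimax Rates without Anchor Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider domain adaptation with $K$ labels and several backgrounds. Any collection of label–background subpopulations may be absent from the source, provided each label is seen somewhere. The unlabeled data come from $T$ target domains that differ from one another by label shift and background shift. We assume no anchor set, no parametric feature model, and no relation between the features of different backgrounds.

The problem is governed by one integer $D\in\{0,\dots,K\}$, computed from the missing pattern. For generic shifts, $T\le D$ targets do not identify the model, $D+1$ leave finitely many candidates, and $D+2$ identify it. The last target can be saved for every pattern exactly when $\min(D,K-D)\le2$. If the targets differ by an amount $\delta$, the minimax error for the target proportions is of order $\delta^{-\min(D,2)}n^{-1/2}$. We also bound the target and worst-group prediction errors. In particular, $K+1$ targets suffice to learn a background that never occurs in the source.

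**Key Words:** Unsupervised domain adaptation, Structured missingness, Identifiability, Minimax rate

## 1 Introduction

Unsupervised domain adaptation uses a labeled source to predict in an unlabeled target. Often the population is divided by a label $Y$ and a background $A$, such as species and habitat, or diagnosis and hospital. The collection process may then exclude some combinations from the source altogether.

Ying et al. (2026) study binary $Y$ and $A$ with one excluded combination. Assuming that the law of the features $X$ given $(Y,A)$ is invariant, they express the target prediction through the target proportions. They identify the proportion of the excluded group by an anchor set, and their error bounds concern the fully labeled background. Their discussion raises two further problems. For larger tables, they suggest a number of anchor conditions that grows with the table. For a background that appears only in the target, they leave identification open.

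We answer both questions without anchor sets when the unlabeled data come in several batches, such as seasons or sites. Labels and backgrounds may become more or less frequent between batches, while their odds ratios stay fixed.

The binary case shows why batches help. Suppose $(Y,A)=(1,1)$ is missing. Let $w_t$ be the frequency of $Y=1$ within background $1$ of target $t$, and let $q_t$ be the feature density there. Let $p_{01}$ be the source density of the group $(0,1)$. Then $q_2-p_{01}=r(q_1-p_{01})$, which reveals the risk ratio $r=w_2/w_1$. The fully labeled background reveals the odds ratio $\theta$ between the two targets. If $\theta\ne1$, these give
$$w_1=\frac{\theta-r}{r(\theta-1)}.$$

In general no background is fully labeled, and no pair of backgrounds need contain enough information. Each background instead shows part of one configuration of points, through its own unknown projective transformation. Identification asks whether these views fit together in only one way. Our contributions are as follows.

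- For every pattern and every missing subpopulation, we find the exact number of targets that reduces it to finitely many candidates. One more target identifies it (Theorem 1).
- For each $K$ and $D$, we find the exact number of targets that guarantees generic identification of the whole model (Theorem 2).
- We prove matching minimax bounds in the sample size and the size of the shift (Theorem 3), and a prediction bound covering all subpopulations (Proposition 2).

## 2 Related Work

**Unobserved classes.** Mixture proportion estimation and open set label shift rely on irreducibility or anchor conditions (Blanchard et al., 2010; Ramaswamy et al., 2016; Garg et al., 2022). Liu et al. (2025) use a parametric density ratio instead. Our densities are nonparametric and may have bounded ratios.

**Unseen combinations.** Mahajan et al. (2025) extrapolate from the source when log densities are additive in the attributes. Their guarantee covers the affine hull of the observed combinations. This excludes new backgrounds, and it excludes the unseen groups under complete confounding. We cover both cases, at the price of several unlabeled targets.

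**Several unlabeled mixtures.** Varying mixture weights alone gives only partial identification (Henry et al., 2014). Point identification has been obtained from independence between features (Hui and Walter, 1980; Kanamori et al., 2026) or from anchors (Roberts et al., 2022). We use only the way the weights vary across backgrounds. Our estimator extends the moment matching of Lipton et al. (2018).

**Projective rigidity.** Our main external tool is a rank theorem of Brakensiek, Gopi and Makam (2023), as stated by Alrabiah et al. (2024). It rests on the GM-MDS theorem from coding theory. Finite reconstruction of points on a projective line was characterized by Jordán and Kaszanitzky (2015) and by Brakensiek, Eur, Larson and Li (2023), who also use GM-MDS. Fink et al. (2026, Conjecture 1.8) propose the criterion in higher dimensions, and we prove the form we need as a lemma. We also borrow their projection from common points. Deducing uniqueness from redundant constraints is a familiar idea in rigidity theory (Connelly et al., 2013).

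## 3 Problem Setup and Notation

Let $Y\in\{1,\dots,K\}$ with $K\ge2$, and let $A$ range over a finite set $\mathcal A$ with $|\mathcal A|\ge2$. We observe $(X,Y,A)$ in the source and $(X,A)$ in targets $t=1,\dots,T$. The proportion of subpopulation $(y,a)$ is $\alpha_{ya}$ in the source and $\beta_{tya}$ in target $t$. The *pattern* consists of the sets $V_y=\{a:\alpha_{ya}>0\}$.

**Assumption 1.**

1. The density of $X$ given $(Y,A)=(y,a)$ is $p_{ya}$ in every domain. For each $a$, the densities $p_{1a},\dots,p_{Ka}$ are linearly independent.
2. Every $V_y$ is nonempty.
3. There are unknown positive factors such that
$$\beta_{tya}=\rho_t(y)\,\gamma_a(y)\,\sigma_t(a).\tag{1}$$

Equation (1) says that the targets arise from one another by reweighting labels and reweighting backgrounds. It includes ordinary label shift between targets. It does not restrict the source, and for $T=1$ it only requires positivity. Different backgrounds may even have different feature spaces.

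A *model* is a triple $(\alpha,\beta,p)$ satisfying Assumption 1. Two models are *equivalent* if they give the same observed distributions. A model has *bounded ratios* if $p_{ya}\le Lp_{y'a}$ for some $L$ and all $y,y',a$. Such a model has no anchor sets. *Generic* means outside a semialgebraic set with empty interior, which is in particular a null set.

We index labels and targets together by $i$. Put $\rho_y=e_y$, the coordinate vector, for a label, and $V_t=\mathcal A$ for a target. Define the injective linear map $P_az=\sum_yz(y)\gamma_a(y)p_{ya}$ on $\mathbb R^K$. The observed feature densities are
$$q_{ia}=\frac{P_a\rho_i}{\langle\gamma_a,\rho_i\rangle}=\sum_yw_{ia}(y)p_{ya},\qquad a\in V_i.\tag{2}$$
Thus $w_{ta}(y)=\operatorname{pr}(Y=y\mid A=a,\text{ target }t)$. The densities $p_{ya}$ determine these weights, and hence the predictive probabilities $w_{ta}(y)p_{ya}(x)/q_{ta}(x)$.

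For $B\subseteq\mathcal A$, let $m(B)$ be the number of labels that the source shows in no background of $B$. For $|B|\ge2$, define the *deficit*
$$D(B)=\max_{\mathcal P}\left\lceil\frac{\sum_{B'\in\mathcal P}m(B')-m(B)}{|\mathcal P|-1}\right\rceil,\tag{3}$$
where $\mathcal P$ ranges over partitions of $B$ into at least two parts. The deficits of the pattern and of a missing subpopulation $(y,a)$ are
$$D=D(\mathcal A),\qquad D_{ya}=\min\{D(B):a\in B,\ B\cap V_y\ne\emptyset\}.$$

## 4 Proposed Methodology

### 4.1 Why additional targets alone do not suffice

Without (1), a missing density $p_{ya}$ can be replaced by $(1-s)p_{ya}+sp_{y'a}$, where $y'\neq y$. For small $s>0$, the proportions can be adjusted to preserve all observed distributions, whatever $T$ is.

If (1) holds but label $y$ is never seen, replace $P_ae_y$ by $P_a(e_y+se_{y'})$ and $\rho_t$ by $\rho_t-s\rho_t(y)e_{y'}$. Again nothing observable changes. So neither of the last two parts of Assumption 1 can simply be dropped.

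### 4.2 Model adaptation from source to target

When two backgrounds share enough information, a label can be transported between them in closed form.

**Proposition 1.** *Suppose that $a,b\in V_i$ for $K+1$ indices, numbered $i=1,\dots,K+1$, and that any $K$ of their vectors $\rho_i$ are independent. Define coefficients by*
$$q_{K+1,a}=\sum_{i\le K}\kappa_{ia}q_{ia},\qquad q_{K+1,b}=\sum_{i\le K}\kappa_{ib}q_{ib},\qquad p_{yb}=\sum_{i\le K}u_iq_{ib}.$$
*Then*
$$p_{ya}=\frac{\sum_{i\le K}u_i(\kappa_{ia}/\kappa_{ib})\,q_{ia}}{\sum_{i\le K}u_i\kappa_{ia}/\kappa_{ib}}.$$

If $b\in V_y$, the right side is observable. With $K+1$ generic targets, this recovers every subpopulation, including those in new backgrounds.

### 4.3 Model identification considerations

Using all backgrounds jointly can require fewer targets. In the next two theorems, genericity concerns only $(\rho_1,\dots,\rho_T)$.

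**Theorem 1.** *Fix a pattern and $T\ge1$. For generic $(\rho_t)$, every model and every missing subpopulation $(y,a)$ satisfy the following.*

*(a) If $T\le D_{ya}$ and the model has bounded ratios, then $p_{ya}$ takes uncountably many values over the equivalent models.*

*(b) If $T\ge D_{ya}+1$, it takes finitely many values.*

*(c) If $T\ge D_{ya}+2$, it is identified.*

For the whole model, define
$$T_0=\begin{cases}D+1,&\min(D,K-D)\le2,\\ D+2,&3\le D\le K-3.\end{cases}$$

**Theorem 2.**

*(a) If $D\ge1$, then $D=\max D_{ya}$ over the missing subpopulations. Hence, for generic $(\rho_t)$, a model with bounded ratios has finitely many equivalent models if and only if $T\ge D+1$.*

*(b) If $T\ge T_0$, every model with generic $(\rho_t)$ is identified.*

*(c) Whenever $3\le D\le K-3$, there is a pattern of deficit $D$ with the following property. With $T=D+1$, for any $\gamma$ and any densities with bounded ratios, identification fails on a nonempty open set of $(\rho_t)$.*

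Thus $T_0$ is optimal for every $K$ and $D$. With at most five labels, $D+1$ is the exact threshold for every individual pattern. The proofs are in Appendices A.1 and A.2.

### 4.4 Estimating parameters of interest

Estimation needs only $K$ moments of each observed distribution.

**Assumption 2.** For a known $c_0\in(0,1)$, all $\rho_t$ and $\gamma_a$ lie in $[c_0,1]^K$. For each $a$, we are given a map $\phi_a$ from features to the probability simplex of $\mathbb R^K$. The matrix $F_a$ with columns $\int\phi_ap_{ya}$ has smallest singular value at least $c_0$.

Maps with invertible $F_a$ exist by linear independence. They need not be accurate or calibrated classifiers.

Suppose we have $n$ independent draws from each $q_{ia}$, and let $\widehat\mu_{ia}$ be the sample mean of $\phi_a$. Define
$$(\widehat\rho,\widehat\gamma,\widehat F)\in\arg\min_{\rho,\gamma,F}\ \max_{i,\,a\in V_i}\|\widehat\mu_{ia}-F_aw_{ia}(\rho,\gamma)\|.\tag{4}$$
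The minimum is over the compact set described in Assumption 2, with each $F_a$ column-stochastic. Put $\widehat w=w(\widehat\rho,\widehat\gamma)$.

## 5 Theoretical Results

The information about missing groups comes from differences between targets, so we track the size of those differences. Write
$$\rho_t=\rho+\delta v_t,\qquad v_1=0,$$
where $\rho$ is a probability vector and each $v_t$ lies in $E=\{v:\sum_yv(y)=0\}$.

Fix a probability vector $\rho^*$ with entries above $c_0$, and generic $v_2^*,\dots,v_T^*\in E$. For a neighborhood $\mathcal U$ of $(\rho^*,v^*)$, let $\Theta_\delta$ consist of the models satisfying Assumption 2 with $(\rho,v)\in\mathcal U$.

**Theorem 3.** *Let $T\ge T_0$ and $j=\min(D,2)$. There are $\mathcal U$ and constants $\delta_0,c,C>0$, depending only on the pattern, $T,c_0,\rho^*$ and $v^*$, such that the following hold for $0<\delta\le\delta_0$ and $n\ge1$.*

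*(a) Under every model in $\Theta_\delta$, with probability at least $1-\zeta$,*
$$\max_{t,a}\|\widehat w_{ta}-w_{ta}\|\le C\delta^{-j}\sqrt{\log(2/\zeta)/n}.$$

*(b) Even when $X\in\{1,\dots,K\}$ and $\phi_a(x)=e_x$, every estimator $\widetilde w$ satisfies*
$$\sup_{\Theta_\delta}\operatorname{pr}\Big\{\max_{t,a}\|\widetilde w_{ta}-w_{ta}\|\ge c\min(1,\delta^{-j}n^{-1/2})\Big\}\ge\frac14.$$

**Remark 1.** We have $D\le1$ exactly when one background is fully labeled and each other background lacks at most one label. These patterns need $O(\delta^{-2})$ observations for a fixed accuracy. Every other pattern needs order $\delta^{-4}$, and no fixed number of further targets changes this. The estimator does not use $\delta$. For fixed generic $(\rho_t)$, close together or not, it converges at rate $n^{-1/2}$.

We turn to prediction. Let $\mathcal F$ be a class of predictors $h(x,a)$, and let $\ell$ be a loss with values in $[0,1]$. Define the subpopulation risk $L_{ya}(h)=\int\ell\{h(x,a),y\}p_{ya}(x)$. Let $\widehat M_a$ be the matrix with columns $\widehat\mu_{ia}$, and set
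$$\widehat u_{ya}=\widehat M_a^{+}\widehat F_ae_y,\qquad \widehat L_{ya}(h)=\sum_{i:\,a\in V_i}\widehat u_{ya}(i)\,\widehat{\mathrm E}_{ia}\,\ell\{h(X,a),y\}.$$
Here $+$ denotes the pseudoinverse and $\widehat{\mathrm E}_{ia}$ the sample average.

Let $\mathcal L$ be either the target risk $\sum_{y,a}\beta_{tya}L_{ya}$ or the worst-group risk $\max_{y,a}L_{ya}$. We treat the directly observable background frequencies as known. Let $\widehat h$ minimize the plug-in estimate of $\mathcal L$. Finally, let $\mathcal R_n$ be the largest Rademacher complexity of the classes $\{\ell(h(\cdot,a),y):h\in\mathcal F\}$ under the $q_{ia}$.

**Proposition 2.** *In the setting of Theorem 3 with $D\ge1$, with probability at least $1-\zeta$,*
$$\mathcal L(\widehat h)-\inf_{h\in\mathcal F}\mathcal L(h)\le C\Big\{\delta^{-1}\mathcal R_n+\delta^{-j}\sqrt{\log(2/\zeta)/n}\Big\}.$$

Both results are proved in Appendix A.3.

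## 6 Examples

The following values come directly from (3).

| Source pattern | $D$ | $T_0$ | Error rate |
|---|---|---|---|
| Nothing missing | $0$ | $1$ | $n^{-1/2}$ |
| Binary pattern of Ying et al. | $1$ | $2$ | $\delta^{-1}n^{-1/2}$ |
| $K$ backgrounds, each lacking a different label | $2$ | $3$ | $\delta^{-2}n^{-1/2}$ |
| Six labels, three backgrounds lacking disjoint pairs | $3$ | $5$ | $\delta^{-2}n^{-1/2}$ |
| Six labels, one for each pair of four backgrounds | $4$ | $5$ | $\delta^{-2}n^{-1/2}$ |
| Each label seen only in its own background | $K$ | $K+1$ | $\delta^{-2}n^{-1/2}$ |
| Some background absent from the source | $K$ | $K+1$ | $\delta^{-2}n^{-1/2}$ |

In the fifth row, any two backgrounds share only six indices when $T=5$. Proposition 1 applies to no pair, yet the four backgrounds together identify the model.

## 7 Discussions and Conclusions

Changes in label frequency between unlabeled samples can replace anchor sets for any missing pattern that retains every label. The deficit determines how many such samples are needed and how costly a small change is.

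The substantive assumption is (1). The upper bounds are deterministic in the moment error, so a violation that changes the moments by $\xi$ adds $O(\xi\delta^{-j})$ to the estimation error.

Three questions remain. When $3\le D\le K-3$, we do not classify the individual patterns for which $D+1$ targets already give uniqueness. We do not track how the constants grow with the table. Finally, (4) is nonconvex, and we do not give an efficient algorithm for general patterns.

## A Appendix

### A.1 Geometric preliminaries

Let $\mathcal G=(V_i)$ be any finite family of nonempty subsets of $\mathcal A$. For a partition $\mathcal P$ of $\mathcal A$, put
$$\operatorname{cut}(\mathcal P)=\sum_i\big(\#\{\text{parts meeting }V_i\}-1\big).$$
The *strength* of $\mathcal G$ is the minimum of $\operatorname{cut}(\mathcal P)/(|\mathcal P|-1)$ over $|\mathcal P|\ge2$. Its restriction to $B$ consists of the nonempty sets $V_i\cap B$.

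The *design* is the family of all label sets and target sets. For a partition of $B$, the labels contribute $\sum_{B'}\{K-m(B')\}-\{K-m(B)\}$ to the cut, and each target contributes $|\mathcal P|-1$. Therefore
$$\lfloor\text{strength of the design restricted to }B\rfloor=K-D(B)+T.\tag{5}$$

**Fact** (Alrabiah et al., 2024, Theorem 2.11). *Suppose $\mathcal G$ has strength at least an integer $d\ge1$. There are real numbers $z_i$ with the following property. If polynomials $f_a$ of degree less than $d$ satisfy $f_a(z_i)=f_b(z_i)$ for all $i$ and all $a,b\in V_i$, then they all coincide.*

The cited theorem says that this linear system, with one polynomial fixed at zero, has full column rank over $\mathbb F_q(z_i)$. Its entries are integer polynomials, so some maximal minor is nonzero over $\mathbb Z$. This gives the real statement. It follows that, for generic vectors $x_i\in\mathbb R^d$, linear forms agreeing at $x_i$ across each $V_i$ all coincide.

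Fix $k\ge2$, a base element $o\in\mathcal A$, and a configuration $x=(x_i)$ of points in real projective space $\mathbb P^{k-1}$.

- A *motion* is a tuple $g_a\in\mathrm{PGL}_k$ with $g_o=I$ and $g_ax_i=g_bx_i$ for $a,b\in V_i$. It is *trivial* if all $g_a=I$.
- A *flex* is a tuple of $k\times k$ matrices $N_a$, each taken modulo scalar matrices, with $N_o=0$ and $(N_a-N_b)x_i\in\mathbb Rx_i$ for $a,b\in V_i$.
- The configuration is *rigid* if it has only the trivial motion and the zero flex.

A *frame* is a set of $k+1$ points of which any $k$ are independent. A matrix with a frame of eigenvectors is scalar.

Define
$$\nu(\mathcal G)=\max_{\mathcal P}\{(k+1)(|\mathcal P|-1)-\operatorname{cut}(\mathcal P)\},$$
now allowing the one-part partition. Call the maximizers *optimal*, and let $\mathcal P^*$ be one with the fewest parts. Call $B$ *strong* if $|B|\ge2$ and the restriction to $B$ has strength at least $k+1$.

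**Lemma 1.** *Every nonsingleton part of an optimal partition is strong. Every strong set lies in one part of $\mathcal P^*$.*

*Proof.* A nonsingleton part that is not strong can be split so as to increase the objective. Next, suppose a strong set meets $s\ge2$ parts of $\mathcal P^*$. Merging them lowers the cut by at least $(k+1)(s-1)$. The result is optimal and has fewer parts, a contradiction. ∎

**Lemma 2.** *For generic $x$:*

*(i) The flexes form a space of dimension $(k-1)\nu(\mathcal G)$. Each flex is the initial velocity of a smooth curve of motions starting at the trivial one.*

*(ii) If the strength is at least $k+1$, there are finitely many motions.*

*(iii) If the strength is at least $k+2$, every motion is trivial.*

*Proof.* (i) Flexes constant on the parts of an optimal $\mathcal P$ have $(k^2-1)(|\mathcal P|-1)$ unknowns and $(k-1)\operatorname{cut}(\mathcal P)$ equations. So the dimension is always at least $(k-1)\nu$. The minimum dimension is attained generically, so it suffices to find one configuration attaining this bound. We use induction on $\nu$.

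If $\nu=0$, apply the Fact with $d=k+1$. Take $x_i=x(z_i)$, where $x(z)=(1,z,\dots,z^{k-1})^\top$. Given a flex, write $N_ax(z)=(f_{a,0}(z),\dots,f_{a,k-1}(z))^\top$. For each $l\le k-2$, the polynomials
$$f_{a,l+1}(z)-zf_{a,l}(z)$$
have degree at most $k$ and agree at $z_i$ across $V_i$. They vanish for $a=o$, and hence for all $a$. Thus $f_{a,k-1}=z^{k-1}f_{a,0}$, which forces $f_{a,0}$ to be constant. Then $N_ax(z)=f_{a,0}x(z)$ for all $z$, so $N_a$ is scalar.

If $\nu>0$, choose $a,b$ in different parts of $\mathcal P^*$. By Lemma 1, every optimal partition separates them. Adding the set $\{a,b\}$ to $\mathcal G$ therefore lowers $\nu$ by one. It adds only $k-1$ equations, which completes the induction.

For the curves, consider
$$\Psi(g,x')=(g_a^{-1}x'_i)_{i,\,a\in V_i}$$
on the manifold $\Omega$ of all pairs $(g,x')$ with $g_o=I$. The fiber through $(I,x)$ corresponds to the motions of $x$, and the kernel of $d\Psi$ there corresponds to the flexes. Right multiplication of the $g_a$ shows that the rank at $(g,x)$, and the cardinality of the fiber through it, depend only on $x$. For generic $x$ the rank is maximal, hence locally constant. The constant rank theorem supplies the curves.

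(ii) By (i), the set $\Sigma$ where $d\Psi$ is not injective has dimension less than $\dim\Omega$. So does the semialgebraic set $\Psi(\Sigma)$. The restriction of $\Psi$ to $\Omega\setminus\Sigma$ has discrete semialgebraic fibers, which are finite. Hence $\Psi^{-1}(\Psi(\Sigma))$ also has dimension less than $\dim\Omega$. Every fiber outside this set avoids $\Sigma$ and is finite.

(iii) Deleting one set $V_i$ lowers the strength by at most one. By (ii), the remaining generic points have finitely many motions, and these do not depend on $x_i$. If one of them has $g_a\ne g_b$ with $a,b\in V_i$, then $g_ax_i=g_bx_i$ confines $x_i$ to finitely many proper subspaces. By Fubini's theorem, for generic $x$ every motion is constant on every $V_i$. Positive strength makes $\mathcal G$ connected, so the motion is trivial. ∎

**Lemma 3.** *Consider the design with $k=K$ and $T\ge T_0$. A generic configuration is rigid. If $T\ge2$, so is a generic configuration among those whose label points lie in a given hyperplane.*

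*Proof.* If $T\ge K+1$, the targets contain a frame. Otherwise put $r=K-T$. By (5), the label sets alone have strength at least $K-D\ge r+1$.

Use the targets as the first $T$ basis vectors, and write the label points as $(u_y,\bar x_y)\in\mathbb R^T\times\mathbb R^r$. In the hyperplane case, complete the basis inside the hyperplane. Its equation is then $\sum_tc_tu(t)=0$, with all $c_t\ne0$. In both cases, for each fixed $t$, the vectors $(u_y(t),\bar x_y)$ are generic in $\mathbb R^{r+1}$.

A motion fixes every target point, so
$$g_a=\begin{pmatrix}Z_a&L_a\\0&\bar g_a\end{pmatrix},\qquad Z_a\text{ diagonal}.\tag{6}$$
If $r=0$, each $u_y$ has only nonzero coordinates. Then $Z_a\propto Z_b$ across each $V_y$, and connectivity makes the motion trivial.

For $r\ge1$, we claim that every $\bar g_a$ is scalar. This is automatic if $r=1$. If $r\ge2$, the $\bar g_a$ form a motion of $(\bar x_y)$ for the label sets, and Lemma 2(iii) applies when $T\ge D+2$.

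The remaining case is $T=D+1$ with $D\le2$. Here any $K-D$ of the $\bar x_y$ form a frame. By (3), each background lacks at most $D$ labels. If some background is fully labeled, it shares a frame with every other, and the claim follows.

If none is fully labeled, the partition into singletons shows that $D=2$. There must then be two backgrounds that each lack exactly one label, with these labels different. Otherwise, group all backgrounds lacking exactly one label into one part and leave the others as singletons. This gives $\sum m(B')\ge2|\mathcal P|-1$, which contradicts (3), or contradicts $V_y\neq\emptyset$ if there is only one part. The two backgrounds share a frame, so their $\bar g$ agree. Together they show all labels, so every other $\bar g_a$ agrees with theirs on a frame. This proves the claim.

Rescale so that $\bar g_a=I$. Since $\bar x_y\ne0$, the vectors $g_a(u_y,\bar x_y)$ are then equal across $V_y$. Row $t$ of $g_a$ is a linear form in $(u(t),\bar x)$. By the Fact with $d=r+1$, it does not depend on $a$. So the motion is trivial.

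A flex has the same block form. For $r\ge1$, its lower right blocks are scalar, by Lemma 2(i) if $r\ge2$. Subtract these scalars and apply the Fact to each row as before. For $r=0$, use connectivity. ∎

### A.2 Proofs and More Details in Section 4

**Proof of Proposition 1.** Write $\rho_{K+1}=\sum_{i\le K}s_i\rho_i$, with all $s_i\ne0$, and put $z_{ia}=\langle\gamma_a,\rho_i\rangle$. By (2), $\kappa_{ia}=s_iz_{ia}/z_{K+1,a}$, and likewise for $b$. Injectivity of $P_b$ gives $e_y\propto\sum_iu_i\rho_i/z_{ib}$. Applying $P_a$ shows that $p_{ya}$ is a nonzero multiple of $\sum_iu_i(z_{ia}/z_{ib})q_{ia}$. Since $z_{ia}/z_{ib}\propto\kappa_{ia}/\kappa_{ib}$, normalizing gives the formula. ∎

We now apply Appendix A.1 with $k=K$ and $x_i=[\rho_i]$. The exceptional sets in Lemma 2 and in the first claim of Lemma 3 can be taken semialgebraic and invariant under $\mathrm{PGL}_K$. With the labels fixed at the coordinate points, any open set of positive $(\rho_t)$ has an open orbit among all configurations. These conclusions therefore hold for generic $(\rho_t)$. We may also assume that any $K$ of the $\rho_i$ are independent.

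**Lemma 4.** *Suppose the model has bounded ratios. Every motion sufficiently close to the trivial one gives an equivalent model with*
$$p'_{ya}\propto P_ag_a^{-1}g_be_y\qquad(b\in V_y).\tag{7}$$
*If the motion is nontrivial, the two models differ.*

*Proof.* Represent the $g_a$ by matrices near $I$. Let $S$ have columns $g_be_y$, with one $b\in V_y$ chosen for each $y$. Set
$$P'_a=P_ag_a^{-1}S,\qquad\rho'_t=S^{-1}\rho_t,\qquad\rho'_y=e_y.$$
The vectors $\rho'_t$ are positive. Bounded ratios ensure that each $P'_ae_y$ is nonnegative and nonzero. Write it as $\gamma'_a(y)p'_{ya}$, with $p'_{ya}$ a density.

The motion equations give $P'_a\rho'_i\propto P_a\rho_i$ for $a\in V_i$, so every $q_{ia}$ is preserved. Keep $\alpha$, and choose $\sigma'_t$ to preserve the background frequencies. This gives an equivalent model satisfying (7). If $p'=p$, all the $g_a$ agree on the frame $e_1,\dots,e_K,\rho_t$ for any target $t$, so the motion is trivial. ∎

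**Proof of Theorem 1.** Take $o=a$.

(a) By (5), no strong set contains $a$ and meets $V_y$. By Lemma 1, in every optimal partition the part containing $a$ misses $V_y$. Adding $a$ to $V_y$ therefore lowers $\nu$. By Lemma 2(i), it strictly shrinks the space of flexes.

So the original design has a flex with $N_be_y\notin\mathbb Re_y$ for $b\in V_y$. Along the corresponding curve of motions, $[g_be_y]$ has nonzero velocity. Lemma 4 and injectivity of $P_a$ give uncountably many values of $p'_{ya}$.

(b) and (c) Choose $B$ attaining $D_{ya}$. The restriction to $B$ has strength at least $K+1$. Separating one $b$ from the rest of $B$ shows that $b$ lies in at least $K+1$ sets $V_i$. The observed densities in $b$ therefore span the range of $P_b$.

In any equivalent model, $P'_b$ has this same range. So $P_b=P'_bH_b$ for an invertible matrix $H_b$, and (2) gives $H_b\rho_i\propto\rho'_i$ whenever $b\in V_i$. Hence $g_b=H_a^{-1}H_b$ is a motion of the restriction to $B$. For $b\in B\cap V_y$,
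$$p'_{ya}\propto P_aH_a^{-1}e_y\propto P_ag_be_y.$$
Parts (ii) and (iii) of Lemma 2, with (5), complete the proof. ∎

**Proof of Theorem 2.** (a) Taking $B=\mathcal A$ gives $D_{ya}\le D$. For the reverse inequality, consider the design with $T=D$ targets, for which $\nu>0$. Some part of $\mathcal P^*$ misses some $V_y$, since otherwise the cut would be $(K+T)(|\mathcal P^*|-1)$. Choose $a$ in that part. By Lemma 1, no strong set containing $a$ meets $V_y$. So $D_{ya}\ge D$ by (5). The rest follows from Theorem 1.

(b) Repeat the proof of Theorem 1(c) with $B=\mathcal A$, using Lemma 3 for triviality of the motion.

(c) Take three backgrounds, with $o=1$, and the following labels:

- six *paired* labels $l^+,l^-$ for $l=1,2,3$, where $l^\pm$ is missing only from background $l$;
- $K-D-3$ labels seen everywhere;
- $D-3$ labels seen only in background $1$.

In (3), the partition into singletons gives $D$ and each other partition gives $D-1$. The $D+1$ targets and the labels seen everywhere supply $K-2$ *common* vectors.

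*A base configuration.* Define $\pi:\mathbb R^K\to\mathbb R^2$ by $\pi e_{l^\pm}=(\pm1,z_l)$ with $(z_1,z_2,z_3)=(1,2,-3)$, and $\pi e_y=0$ for the other labels. Its kernel contains the all-ones vector. We can therefore choose positive $\rho_t$ so that the common vectors form a basis of the kernel. Complete this basis, and write the paired labels as $(u_y,\bar x_y)$ with $\bar x_y=\pi e_y$.

For each common coordinate $i$, the pairs of points $(u_{l^\pm}(i),\bar x_{l^\pm})$ span three lines in $\mathbb P^2$. These lines are not concurrent for generic values $u_{l^\pm}(i)$. The property depends only on the restriction of coordinate $i$ to the kernel vectors supported on the paired labels. That restriction ranges over an open set as the $\rho_t$ vary in the kernel. So we may fix the $\rho_t$ with nonconcurrent lines for every $i$.

*A motion of the quotient.* Perturb the $\rho_t$ freely, and take the quotient by the new common vectors. The six points $\bar x_y\in\mathbb P^1$ remain distinct and range over an open set. A double transposition preserves the cross-ratio. Hence, for each background $a$, there is a unique $J_a\in\mathrm{PGL}_2$ that swaps the two points within each pair seen in $a$.

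Then $\bar g_a=J_1^{-1}J_a$ is a motion of the six points. It is close to the trivial one, because all $J_a=\operatorname{diag}(-1,1)$ at the base configuration. It is nontrivial for a generic perturbation, because the map swapping two pairs generically does not swap the third.

*Lifting.* Choose representatives near $I$, and write $\bar g_a\bar x_y=d_y\bar g_b\bar x_y$ for $V_y=\{a,b\}$. To lift the motion in the form (6), we need, for each common coordinate $i$, rows $r_a\in\mathbb R^3$ with $r_1=(1,0,0)$ and
$$r_a\cdot(u_y(i),\bar x_y)=d_y\,r_b\cdot(u_y(i),\bar x_y)$$
for all six paired labels. These are six linear equations in six unknowns.

At the base configuration, $d_y=1$ and $r_1=r_2=r_3$ is a solution. It is the only one. Indeed, the differences $r_1-r_2$, $r_2-r_3$ and $r_3-r_1$ sum to zero, and they are multiples of the equations of three nonconcurrent lines. So the system is nonsingular, and the perturbed system has a nearby solution.

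Labels seen only once impose no constraint. We thus obtain nontrivial motions, as close to the trivial one as we wish, on a nonempty open set of $(\rho_t)$. Lemma 4 finishes the proof. ∎

### A.3 Proofs and More Details in Section 5

Use the angular distance on projective space and a fixed Riemannian distance on $\mathrm{PGL}_K$. For a tuple $g$ with $g_o=I$, put
$$|g|=\max_a\operatorname{dist}(g_a,I),\qquad\operatorname{res}(g,x)=\max_{i;\,a,b\in V_i}\operatorname{dist}(g_ax_i,g_bx_i).$$

**Lemma 5.** *Let $x$ be rigid and let $\mathcal K$ be a compact set of tuples. There is a constant $C$ such that $|g|\le C\operatorname{res}(g,x')$ for all $g\in\mathcal K$ and all $x'$ near $x$.*

*Proof.* Otherwise there is a sequence with $x'\to x$ and $\operatorname{res}(g,x')/|g|\to0$. Every limit point of the tuples $g$ is a motion of $x$, so $g\to I$. Write $g_a=\exp(sN_a)$, where the $N_a$ are traceless, $\max_a\|N_a\|=1$ and $s\to0$. Then $\operatorname{res}(g,x')/s\to0$. Any limit point of $(N_a)$ is therefore a nonzero flex of $x$, a contradiction. ∎

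**Proof of Theorem 3(a).** Let $\varepsilon=\max_{i,a}\|\widehat\mu_{ia}-F_aw_{ia}\|$. By Hoeffding's inequality, $\varepsilon\le C\sqrt{\log(2/\zeta)/n}$ with probability at least $1-\zeta$. By (4),
$$\|\widehat F_a\widehat w_{ia}-F_aw_{ia}\|\le2\varepsilon.\tag{8}$$
Since the $F_a^{-1}$ are bounded, it suffices to prove
$$\max_a\|\widehat F_a-F_a\|\le C\varepsilon\delta^{-j}.\tag{9}$$
If $D=0$, nothing is missing and (9) is contained in (8). Otherwise we may assume $\varepsilon\le\delta^j$, since the matrices are bounded.

*Reduction to an approximate motion.* Put
$$H_a=\{\widehat F_a\operatorname{diag}(\widehat\gamma_a)\}^{-1}F_a\operatorname{diag}(\gamma_a),\qquad g_a=H_o^{-1}H_a.$$
These lie in a fixed compact set of invertible matrices. By (8), $\operatorname{dist}([H_a\rho_i],[\widehat\rho_i])\le C\varepsilon$ for $a\in V_i$, where $\widehat\rho_y=e_y$. Hence $\operatorname{res}(g,x)\le C\varepsilon$ for $x_i=[\rho_i]$.

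Comparing $a$ with some $b\in V_y$ gives $\operatorname{dist}([H_ae_y],[e_y])\le C(|g|+\varepsilon)$ for all $y$ and $a$. The columns of $F_a$ and $\widehat F_a$ are probability vectors, so $\|\widehat F_a-F_a\|\le C(|g|+\varepsilon)$.

For fixed generic $(\rho_t)$, Lemmas 3 and 5 now give the root-$n$ claim in Remark 1. For (9), we must show $|g|\le C\varepsilon\delta^{-j}$ uniformly as the targets merge.

*The case $D=1$.* By (3), each background lacks at most one label and some background lacks none. Take the latter as $o$. For any $a$, use as a basis $K-1$ labels seen in $a$, followed by $\rho$. The map $g_a$ moves each basis point by $O(\varepsilon)$. So it has a representative $\operatorname{diag}(z_1,\dots,z_{K-1},1)+O(\varepsilon)$.

By genericity, the first $K-1$ coordinates of $v_2$ are bounded away from zero on a small $\mathcal U$. Since $g_a$ also moves $[\rho+\delta v_2]$ by $O(\varepsilon)$, we obtain $\delta|z_l-1|\le C\varepsilon$ for every $l$. Thus $|g|\le C\varepsilon/\delta$.

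*The case $D\ge2$.* Use the decomposition $\mathbb R^K=\mathbb R\rho\oplus E$. Targets have coordinates $(1,\delta v_t)$ and labels have coordinates $(1,e_y-\rho)$. Since $g_a$ moves $[\rho]$ by $O(\varepsilon)$, it has a representative
$$g_a=\begin{pmatrix}1&c_a^\top\\b_a&A_a\end{pmatrix},\qquad b_a=O(\varepsilon),$$
which is bounded and has a bounded inverse. Conjugating by $\Lambda=\operatorname{diag}(1,\delta^{-1}I)$ gives
$$\widetilde g_a=\Lambda g_a\Lambda^{-1}=\begin{pmatrix}1&\delta c_a^\top\\b_a/\delta&A_a\end{pmatrix}.$$
The entries remain bounded and the determinant is unchanged. So $\widetilde g$ lies in a fixed compact set.

The transformed configuration $x^\delta=\Lambda x$ has targets $[(1,v_t)]$ and labels $[(\delta,e_y-\rho)]$. On projective space, a matrix has Lipschitz constant at most its condition number. Hence $\operatorname{res}(\widetilde g,x^\delta)\le C\varepsilon/\delta$.

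Let $x^0$ be this configuration at $\delta=0$ and $(\rho^*,v^*)$. Its label points lie in the hyperplane $E$. They form a frame there, because their only linear relation has the nonzero coefficients $\rho^*(y)$. Transformations preserving $E$ can send any such frame to this one, and any point outside $E$ to the first target. The second claim of Lemma 3 therefore shows that $x^0$ is rigid for generic $v^*$.

For small $\mathcal U$ and $\delta_0$, Lemma 5 gives $\|\widetilde g_a-I\|\le C\varepsilon/\delta$. Thus
$$b_a=O(\varepsilon),\qquad A_a-I=O(\varepsilon/\delta),\qquad c_a=O(\varepsilon/\delta^2).$$
So $|g|\le C\varepsilon/\delta^2$, which proves (9). ∎

**Proof of Theorem 3(b).** Take $(\rho,v)=(\rho^*,v^*)$. Choose each $\gamma_a$ in the interior of $[c_0,1]^K$, and each $F_a$ with positive entries and smallest singular value above $c_0$. Here $P_a=F_a\operatorname{diag}(\gamma_a)$.

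For small $s>0$, we construct a second model in $\Theta_\delta$ with three properties. The source is unchanged, every target density changes by $O(s\delta^j)$, and some weight vector of the first target changes by at least $cs$. As in Lemma 4, a model is specified by $(P'_a)$ and $(\rho'_t)$, with the background frequencies held fixed.

*If $D=0$,* multiply one $\gamma_a(y)$ by $1+s$.

*If $D=1$,* choose a missing $(y,a)$ and put $P'_a=P_a(I+s\rho e_y^\top)$, changing nothing else. Then
$$P'_a\rho_t=P_a\big[\{1+s\rho_t(y)\}\rho_t-s\delta\rho_t(y)v_t\big].$$
After normalization, the target densities change by $O(s\delta)$. Meanwhile $\gamma_a(y)$ increases by $s\langle\gamma_a,\rho\rangle$ and the other entries of $\gamma_a$ are unchanged. So the weights change by order $s$.

*If $D\ge2$,* the label sets alone have a partition with $\operatorname{cut}(\mathcal P)<(K-1)(|\mathcal P|-1)$. Seek vectors $d_a\perp\rho$, constant on its parts, such that $d_a(y)$ has a common value $d(y)$ across each $V_y$. There are $(K-1)|\mathcal P|$ unknowns and $\operatorname{cut}(\mathcal P)$ equations. The solution space has dimension greater than $K-1$, so it contains a solution in which the $d_a$ are not all equal.

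We need a background $a$ for which $d-d_a$ is not a multiple of $\gamma_a$. If every background shows a label, choose $a$ with $d_a\ne d$. The difference is nonzero and has a zero entry, so it qualifies. If some background $a$ shows no label, take instead any nonzero $d_a\perp\rho$, with $d$ and all other $d_b$ equal to zero. This qualifies because $\langle\gamma_a,\rho\rangle>0$.

For all backgrounds $b$ and targets $t$, set
$$P'_b=P_b(I-s\rho d_b^\top)(I+s\rho d^\top)=P_b\{I+s\rho(d-d_b)^\top\},\qquad\rho'_t=(I+s\rho d^\top)^{-1}\rho_t.$$
The columns seen in the source are unchanged. Since $d_b\perp\rho$,
$$P'_b\rho'_t=P_b\big\{(1-s\delta\,d_b^\top v_t)\rho_t+s\delta^2(d_b^\top v_t)v_t\big\}.$$
After normalization, the target densities change by only $O(s\delta^2)$.

Also $\rho'_t\propto\rho+\delta\{1+O(s)\}v_t$, so the new model belongs to $\Theta_\delta$ and its first target vector is still $\rho$. Finally,
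$$\gamma'_a=\gamma_a+s\langle\gamma_a,\rho\rangle(d-d_a).$$
By the choice of $a$, the weights of the first target in background $a$ change by at least $cs$.

In all three cases the observed probabilities are bounded below. The Kullback–Leibler divergence between the two laws of the data is therefore at most $Cns^2\delta^{2j}$. Choose $s=c'\min(1,\delta^{-j}n^{-1/2})$, with $c'$ small enough that the divergence is at most $1/2$. Pinsker's inequality and Le Cam's two-point argument give the claim. ∎

**Proof of Proposition 2.** Let $W_a$ have columns $w_{ia}$, and put $M_a=F_aW_a$. Background $a$ shows at least $K-D\ge K+1-T$ labels. For generic $v^*$, those labels together with $\rho,v_2,\dots,v_T$ span $\mathbb R^K$, uniformly on a small $\mathcal U$. Hence the $K$th singular value of $M_a$ is at least $c\delta$.

Work on the event $\varepsilon\le C\sqrt{\log(2/\zeta)/n}$. If $\varepsilon$ exceeds a small multiple of $\delta$, the claimed bound is trivial. Otherwise $\widehat M_a$ has full row rank and $\|\widehat u_{ya}\|\le C/\delta$. By (9),
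$$F_a(W_a\widehat u_{ya}-e_y)=(M_a-\widehat M_a)\widehat u_{ya}+(\widehat F_a-F_a)e_y=O(\varepsilon\delta^{-j}).$$
Consequently $\|\sum_i\widehat u_{ya}(i)q_{ia}-p_{ya}\|_{L^1}\le C\varepsilon\delta^{-j}$.

By symmetrization and the bounded differences inequality, all empirical losses are uniformly within $2\mathcal R_n+C\sqrt{\log(2/\zeta)/n}$ of their expectations. The constants can be chosen so that both events hold together with probability at least $1-\zeta$. Then
$$\max_{y,a}\sup_{h\in\mathcal F}|\widehat L_{ya}(h)-L_{ya}(h)|\le C\big\{\delta^{-1}\mathcal R_n+\delta^{-j}\sqrt{\log(2/\zeta)/n}\big\}.$$
With Theorem 3(a), the same uniform bound holds for either plug-in risk. The excess risk of its minimizer is at most twice that bound. ∎
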